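\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PhiReg}{\textnormal{$\Phi$-MDP-Regret}}

\begin{document}

\title{Optimal Regret for Large Scale Markov Decision Processes with Changing Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov Decision Processes (MDPs) with adversarial rewards and too many states to enumerate. The benchmark is the best policy whose occupancy measure is a linear combination of $d$ given features. Rivera Cardoso, Wang and Xu proved a regret bound of $O(c_{S,A}\ln(|S||A|)\sqrt{\tau T}\ln T)$ for $T$ periods, mixing time $\tau$, state space $S$ and action space $A$, where the constant $c_{S,A}$ can be arbitrarily large. With the same access to the MDP, we give a polynomial time algorithm with regret at most $32\sqrt{\tau T\ln d}$, and we prove a matching lower bound. The guarantee holds even when the coefficients of the benchmark are large or negative. We then suppose that the transitions are available only through a simulator. A modified algorithm has regret $O(\sqrt{\tau T\ln d}+\tau d)$ and makes a number of simulator calls that does not depend on $|S|$. For $d\le\tau$, we show that no algorithm with this property can avoid the additional term.
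\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes a system in which each action earns a reward and also influences the next state \cite{puterman}. In applications such as queueing and inventory control, the dynamics are often stable while prices and demands move unpredictably. Online convex optimization \cite{hazan} deals with unpredictable rewards by measuring \emph{regret} against the best fixed decision in hindsight, but it has no state. The \textbf{Online MDP problem} \cite{evendar,yu} has both features: the transitions are fixed, and an adversary selects a new reward function for every period.

When the states can be enumerated, this problem can be solved by online optimization over occupancy measures. For larger systems, Rivera Cardoso, Wang and Xu \cite{rwx} restrict the occupancy measures to nonnegative combinations of $d$ features. Their main result for this setting \cite[Theorem 2]{rwx} is an algorithm that avoids enumerating the states and has regret
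\begin{equation}\label{eq:old}
O\big(c_{S,A}\,\ln(|S||A|)\,\sqrt{\tau T}\,\ln T\big).
\end{equation}
Here $S$ and $A$ are the state and action spaces, $\tau$ is the mixing time, and $T$ is the number of periods. The factor $c_{S,A}$ is a condition number of a linear program, and it is unbounded even with two states and two actions (see \S\ref{sec:alg}). In this paper we determine the optimal regret for this problem.

\subsection{Main Results}

We give an algorithm, \textsc{Sketch-RFTL}, with regret at most
\[
32\sqrt{\tau T\ln d}
\]
(Theorem~\ref{thm:main}). Compared with \eqref{eq:old}, the factors $c_{S,A}$ and $\ln T$ disappear and $\ln(|S||A|)$ becomes $\sqrt{\ln d}$. The benchmark is also larger, because we allow signed coefficients. Their magnitude affects only the running time. We do not need the features to represent a strictly positive occupancy measure. The bound is optimal up to an absolute constant, jointly in $\tau$, $T$ and $d$, whenever it is nontrivial (Theorem~\ref{thm:lower}). For MDPs of moderate size, the same argument replaces $|S|$ by the rank of the transition matrix in the regret against all policies (Corollary~\ref{cor:rank}).

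Like the algorithm of \cite{rwx}, \textsc{Sketch-RFTL} evaluates the probability flow \emph{into} a given state. This is a sum over all predecessors of the state, and it may be intractable. We therefore give a second algorithm that only samples next states. It runs in polynomial time and has regret at most
\[
17\sqrt{\tau T\ln d}+19\tau d
\]
(Theorem~\ref{thm:sim}). Every algorithm whose number of simulator calls is independent of $|S|$ has regret $\Omega(\min\{T,\tau d,\tau^2\})$ (Theorem~\ref{thm:simlower}). Thus the second algorithm is optimal when $d\le\tau$ and when $T\ge\tau d^2/\ln d$, and the two kinds of access lead to different minimax rates.

\subsection{Related Work}

Online MDPs were introduced in \cite{evendar,yu}, and our regret decomposition is adapted from \cite{evendar}. Entropy regularization over occupancy measures was developed in \cite{zimin,dick}. For tabular mixing MDPs it gives regret $\sqrt{\tau T}$ up to factors logarithmic in $|S||A|$ and $T$; see also \cite[Theorem 1]{rwx} and \cite{zhao}. These algorithms enumerate the states. The algorithm of \cite{abbasi2013} competes with a finite list of policies by evaluating each one. It does not solve our problem, since a feature need not be an occupancy measure and the benchmark polytope can have exponentially many vertices.

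The linear architecture and the access model come from work on planning with a fixed reward \cite{abbasi2014,abbasi2019}. The closest paper to ours is \cite{rwx}, and we know of no later improvement of \eqref{eq:old}. Other work on adversarial rewards treats episodic problems that are either tabular \cite{li} or have linear transitions and rewards \cite{neu,liu}. We place no linear structure on the transitions or the rewards.

Several of our tools are borrowed. Constraint sampling for MDP linear programs is due to \cite{defarias}. Our regularizer is a relative entropy with respect to Shtarkov's envelope \cite{shtarkov}. We bound the mass of this envelope with a barycentric spanner \cite{awerbuch}, as \cite{chen,huang} do for concentrability in low rank MDPs. Testing a candidate by rollouts and then adding a constraint is the scheme of \cite{jiang,weisz}, and we count the added constraints by the determinant argument used for the eluder dimension \cite{russo}. The lower bounds use the block construction for delayed prediction \cite{weinberger}, the grouping argument of \cite{bendavid}, and the birthday bound from distribution testing (see \cite{batu}).

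\section{Problem Formulation: Online MDP}

The sets $S$ and $A$ are finite, $T\ge2$, and the first state is drawn from a distribution $\nu_1$. In period $t$ the decision maker sees $s_t$, selects $a_t$, and earns $r_t(s_t,a_t)$. The function $r_t:S\times A\to[-1,1]$ then becomes available, and $s_{t+1}$ is drawn from $P(\cdot\mid s_t,a_t)$. Let $\Pi$ be the set of stationary randomized policies, and let $(s_t^\pi,a_t^\pi)$ be a trajectory of $\pi\in\Pi$ started from $\nu_1$. The regret against $\pi$ is
\[
\mathrm{Reg}(T,\pi)\triangleq\E\Big[\sum_{t=1}^T r_t(s_t^\pi,a_t^\pi)\Big]-\E\Big[\sum_{t=1}^T r_t(s_t,a_t)\Big].
\]
The reward sequence is arbitrary but is fixed before play begins.\footnote{The model description in \cite{rwx} lets the adversary see $s_t$, but the proofs there treat $r_t$ as a fixed vector. Some such restriction is necessary. Take one action and two states drawn uniformly and independently in each period, and let $r_t$ be $-1$ at $s_t$ and $+1$ at the other state. The decision maker earns $-T$, while an independent run of the only policy earns $0$ in expectation.}

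\section{Preliminaries}

We write state distributions as row vectors and denote the transition matrix of a policy $\pi$ by $P^\pi$. We use the same mixing condition as \cite{evendar,rwx}.

\begin{assumption}\label{ass:mix}
There is a known $\tau\ge1$ such that, with $\gamma\triangleq e^{-1/\tau}$, we have $\|\nu P^\pi-\nu'P^\pi\|_1\le\gamma\|\nu-\nu'\|_1$ for all $\pi\in\Pi$ and all state distributions $\nu,\nu'$.
\end{assumption}

A mixing time below $1$ may be replaced by $1$. By scaling, $\|fP^\pi\|_1\le\gamma\|f\|_1$ for every row vector $f$ whose entries sum to zero. We will also use $\sum_{k\ge0}\gamma^k\le1+\tau\le2\tau$.

\subsection{Occupancy Measures and the Linear Architecture}

View $P$ as an $|S||A|\times|S|$ matrix, and let $B$ be the matrix of the same size with $B_{(s,a),s'}=\mathbb I\{s=s'\}$. The \emph{occupancy measure} $\mu^\pi$ is the stationary distribution of the state-action pair under $\pi$. The occupancy measures form the feasible set of the average reward linear program \cite{puterman},
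\[
\Delta_M\triangleq\{\mu\ge0:\ \one^\top\mu=1,\ \mu^\top(B-P)=0\}.
\]
We are given a matrix $\Phi$ whose $d\ge2$ columns are distributions over $S\times A$, and a number $W\ge1$. Put $\Theta\triangleq[-W,W]^d$ and define
\[
\Pi^\Phi\triangleq\{\pi\in\Pi:\ \mu^\pi=\Phi\theta\text{ for some }\theta\in\Theta\},\qquad
\PhiReg(T)\triangleq\sup_{\pi\in\Pi^\Phi}\mathrm{Reg}(T,\pi).
\]
We assume that $\Pi^\Phi$ is nonempty. The set $\Theta$ contains the set $\{\theta\ge0:\|\theta\|_1\le W\}$ used in \cite{rwx}. Our upper bounds hold for the larger set, and our lower bounds hold already for the smaller one.

With $D\triangleq(B-P)^\top\Phi\in\R^{|S|\times d}$, the flow constraints read $D\theta=0$. Every $\theta$ defines a policy $\pi_\theta$ that picks $a$ in state $s$ with probability proportional to $[\Phi\theta]_+(s,a)$, and uniformly if all these weights vanish.

\subsection{Access to the MDP}

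An algorithm may read a row of $\Phi$ or an entry of an available reward function. It may also sample from, and evaluate, a distribution $q_1$ over $S\times A$. For the transitions we consider two models.
\begin{itemize}
\item \textbf{Row access}, as in \cite{abbasi2014,rwx}. The algorithm may read a row of $D$, and may sample from and evaluate a distribution $q_2$ over $S$.
\item \textbf{Simulator access.} The algorithm may name a pair $(s,a)$ and receive an independent draw from $P(\cdot\mid s,a)$. It is given no other description of $P$.
\end{itemize}
As in \cite{rwx}, running times depend on the following constants, which are assumed finite and known (with $0/0=0$):
\[
C_1\triangleq\max_{x\in S\times A}\frac{\|\Phi_{x,:}\|_2}{q_1(x)},\qquad
C_2\triangleq\max_{s\in S}\frac{\|D_{s,:}\|_2}{q_2(s)}.
\]
If $q_1$ is the average of the columns of $\Phi$, then $C_1\le d$.

Each access counts as one operation. So does drawing an action from $\pi_\theta$, a step that \cite{rwx} also needs; done by enumeration it costs $O(d|A|)$. Inputs are rational, and ``polynomial time'' includes polynomial dependence on their bit length.

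\section{An Optimal Regret Algorithm for Large Scale Online MDP}\label{sec:alg}

In this section we assume row access. The algorithm replaces the MDP by a sample that is drawn once, and runs Regularized Follow the Leader (RFTL) on that sample.

Draw $x_1,\dots,x_{N_1}\sim q_1$ and $y_1,\dots,y_{N_2}\sim q_2$ independently. The \emph{sketch} $Z\in\R^{N_1\times d}$ has rows $Z_{j,:}\triangleq\Phi_{x_j,:}/(N_1q_1(x_j))$. Define the polytopes
\begin{align}
K_0&\triangleq\{\theta\in\Theta:\ \one^\top\theta=1,\ Z\theta\ge0,\ \one^\top Z\theta\le1+\eta\},\nonumber\\
K_1&\triangleq\{\theta\in K_0:\ D_{y_k,:}\theta=0\text{ for }k=1,\dots,N_2\}.\label{eq:K1}
\end{align}
The regularizer is the relative entropy with respect to the pointwise maximum of the feasible sketches:
\begin{equation}\label{eq:R}
u_j\triangleq\max_{\theta\in K_1}(Z\theta)_j,\qquad R(z)\triangleq\sum_{j:\,u_j>0}z_j\ln\frac{z_j}{u_j},
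\end{equation}
where $0\ln0=0$. Finally, let $\hat r_t\triangleq(r_t(x_j))_{j\le N_1}$ and
\[
F_t(z)\triangleq\sum_{i<t}\ip{\hat r_i}{z}-\frac1\eta R(z).
\]
The procedure is listed as Algorithm~\ref{alg:main}. Its feasible set is constant; we index it by $t$ because it will shrink in \S\ref{sec:sim}. If the feasible set is ever empty, the algorithm plays uniformly from then on.

\begin{algorithm}[htb]
\caption{(\textsc{Sketch-RFTL})}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input:} matrix $\Phi$, parameters $\eta,N_1,N_2$
\STATE \textbf{initialization:} draw the samples and compute $Z$, $K_1$ and $u$ from \eqref{eq:K1} and \eqref{eq:R}
\FOR{$t=1,\dots,T$}
\STATE find $\theta_t\in K_t$ with $F_t(Z\theta_t)\ge\max_{\theta\in K_t}F_t(Z\theta)-\eta/3$
\STATE observe $s_t$ and draw $a_t$ from $\pi_t\triangleq\pi_{\theta_t}$
\STATE read $\hat r_t$
\STATE set $K_{t+1}\leftarrow K_t$
\ENDFOR
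\end{algorithmic}
\end{algorithm}

Let $\Lambda\triangleq W\sqrt d$, which bounds $\|\theta\|_2$ on $\Theta$, and let $\beta\triangleq(4+\sqrt{2\ln(3T^3)})^2$. We use
\begin{equation}\label{eq:params}
\eta=\frac14\sqrt{\frac{\ln d}{\tau T}},\qquad
N_1=\Big\lceil\frac{4\beta\Lambda^2C_1^2}{\eta^2}\Big\rceil,\qquad
N_2=\Big\lceil\frac{\beta\Lambda^2C_2^2}{\eta^2}\Big\rceil.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:mix} and row access, for every reward sequence, \textsc{Sketch-RFTL} with parameters \eqref{eq:params} satisfies
\[
\PhiReg(T)\le32\sqrt{\tau T\ln d}.
\]
Its running time is polynomial in $d,T,\tau,W,C_1$ and $C_2$.
\end{theorem}

The gain over \eqref{eq:old} can be arbitrarily large. In \cite[Appendix B]{rwx}, $c_{S,A}$ bounds the ratio between the $\ell_1$ distance of $\Phi\theta$ from the feasible set and its constraint violation. Take two states, two actions, uniformly distributed next states, and the two product distributions
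\[
\phi_1=(\tfrac12,\tfrac12)\otimes(\tfrac34,\tfrac14),\qquad
\phi_2=(\tfrac12+\epsilon,\tfrac12-\epsilon)\otimes(\tfrac14,\tfrac34).
\]
The only occupancy measure in their span is $\phi_1$. The vector $\phi_2$ is at distance at least $1$ from it and violates the flow constraints by $2\epsilon$. Hence $c_{S,A}\ge1/(2\epsilon)$.

Regret never exceeds $2T$, so the next result shows that only the constant in Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $\tau\ge1$ and $T\ge2$, there are an MDP satisfying Assumption~\ref{ass:mix} and a matrix $\Phi$ with $d$ columns such that the following holds with $W=1$. For every algorithm, even one with full knowledge of $P$ and unlimited computation, some reward sequence gives
\[
\PhiReg(T)\ge\tfrac1{33}\min\{T,\sqrt{\tau T\ln d}\}.
\]
\end{theorem}

The regularizer \eqref{eq:R} also sharpens the tabular bound of \cite[Theorem 1]{rwx}. Note that $\operatorname{rank}(P)\le|S|$.

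\begin{corollary}\label{cor:rank}
Suppose Assumption~\ref{ass:mix} holds, $P$ is known, and $|A|\ge2$. There is an algorithm, with running time polynomial in $|S|,|A|,\tau$ and $T$, for which
\[
\sup_{\pi\in\Pi}\mathrm{Reg}(T,\pi)\le32\sqrt{\tau T\ln(\operatorname{rank}(P)\,|A|)}.
\]
\end{corollary}

\subsection{Proof Idea for Theorem~\ref{thm:main}}

Let $\mu_t\triangleq[\Phi\theta_t]_+/\|[\Phi\theta_t]_+\|_1$. Given the algorithm's samples, the regret against $\pi$ equals
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\big(\E\, r_t(s_t^\pi,a_t^\pi)-\ip{\mu^\pi}{r_t}\big)
+\sum_{t=1}^T\ip{\mu^\pi-\mu_t}{r_t}
+\sum_{t=1}^T\big(\ip{\mu_t}{r_t}-\E\, r_t(s_t,a_t)\big).
\end{equation}
The first sum is $O(\tau)$ by mixing. For the second, the envelope $u$ of a $d$-dimensional family of distributions has mass $O(d)$, however large the coefficients are. The range of $R$ is therefore $O(\ln d)$, and the sum is $O(\eta^{-1}\ln d+\eta T)$.

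The vector $\mu_t$ need not be an occupancy measure, and it may be far from every occupancy measure in the span of $\Phi$. We never compare it with one, which is why no condition number appears. Instead we compare its state marginal directly with the law of $s_t$. The difference contracts by the factor $\gamma$ in each period. It is increased only by the movement of $\mu_t$ and by its flow violation, and both are $O(\eta)$. The third sum is thus $O(\tau\eta T)$. Appendix~\ref{app:main} gives the details, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Online MDPs with Only a Simulator}\label{sec:sim}

With simulator access, deciding whether $D\theta$ is close to zero is a distribution testing problem, and the number of samples it needs grows with $|S|$. We therefore test the flow constraints only in directions that the observed rewards have made relevant.

\subsection{The Modified Algorithm}

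For $i\le t$, let $v_{i,t}(s)$ be the expected value of $r_t(s_t,a_t)$ when the process is in state $s$ in period $i$ and follows the given policies $\pi_i,\dots,\pi_t$. That is,
\[
v_{t,t}(s)\triangleq\sum_a\pi_t(a\mid s)r_t(s,a),\qquad v_{i,t}\triangleq P^{\pi_i}\cdots P^{\pi_{t-1}}v_{t,t}\in[-1,1]^{S}.
\]
For $i<t$ put $g_{i,t}\triangleq D^\top v_{i+1,t}\in\R^d$. The number $\ip{\theta_i}{g_{i,t}}$ measures how much the flow violation of period $i$ costs in period $t$. On the other hand, $\ip{\theta}{g_{i,t}}=0$ whenever $\Phi\theta\in\Delta_M$.

Once $r_t$ is available, $g_{i,t}$ can be estimated by forward simulation. Draw $(s,a)\sim q_1$ and $s'\sim P(\cdot\mid s,a)$. Simulate $\pi_{i+1},\dots,\pi_t$ once from $s$ and once from $s'$, and let $V$ and $V'$ be the values of $r_t$ at the two final state-action pairs. Then
\begin{equation}\label{eq:est}
\frac{V-V'}{q_1(s,a)}\,\Phi_{(s,a),:}^\top
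\end{equation}
has mean $\Phi^\top(B-P)v_{i+1,t}=g_{i,t}$ and Euclidean norm at most $2C_1$.

The algorithm \textsc{Sim-RFTL} is Algorithm~\ref{alg:main} with two changes. It draws no $y_k$ and starts from $K_1\triangleq K_0$. It also replaces the step $K_{t+1}\leftarrow K_t$ by Algorithm~\ref{alg:cut}. The additional parameters are
\begin{equation}\label{eq:params2}
\alpha=\frac{\eta}{2T},\qquad\xi=\frac{\alpha^2}{9d^2W},\qquad N_3=\Big\lceil\frac{4\beta\Lambda^2C_1^2}{\xi^2}\Big\rceil.
\end{equation}

\begin{algorithm}[htb]
\caption{(Update of the feasible set in period $t$ of \textsc{Sim-RFTL})}\label{alg:cut}
\begin{algorithmic}
\STATE let $b$ be the period after the most recent cut, or $b=1$ if there has been none
\STATE for $i=b,\dots,t-1$, let $\hat g_{i,t}$ be the average of $N_3$ fresh copies of \eqref{eq:est}
\IF{$\ip{\theta_i}{\hat g_{i,t}}>\alpha$ for some such $i$}
\STATE \emph{cut:} choose one such $i$ and set $K_{t+1}\leftarrow\{\theta\in K_t:|\ip{\theta}{\hat g_{i,t}}|\le\xi\}$
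\ELSE
\STATE set $K_{t+1}\leftarrow K_t$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Modified Algorithm}

\begin{theorem}\label{thm:sim}
Under Assumption~\ref{ass:mix} and simulator access, for every reward sequence, \textsc{Sim-RFTL} with parameters \eqref{eq:params} and \eqref{eq:params2} satisfies
\[
\PhiReg(T)\le17\sqrt{\tau T\ln d}+19\tau d.
\]
Its running time and its number of simulator calls are polynomial in $d,T,\tau,W$ and $C_1$.
\end{theorem}

The constant $C_2$ plays no role here. The degree of the polynomial is high, and we have not tried to reduce it. The additive term reflects a real cost of simulator access.

\begin{theorem}\label{thm:simlower}
Let $d\ge2$, $\tau\ge1$, $T\ge2$, and let $Q\ge0$ be an integer. For every algorithm with simulator access that makes at most $Q$ calls, there is an instance satisfying Assumption~\ref{ass:mix}, with $d$ features, $|A|=2$, $W=1$ and $C_1\le d$, on which
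\[
\PhiReg(T)\ge\tfrac1{1500}\min\{T,\tau d,\tau^2\}.
\]
This holds even if the algorithm reads all of $\Phi$ and all of every available reward function.
\end{theorem}

Consider algorithms whose number of calls does not depend on $|S|$. By Theorems~\ref{thm:lower}--\ref{thm:simlower}, their optimal regret is of order $\min\{T,\sqrt{\tau T\ln d}+\tau d\}$ whenever $d\le\tau$ or $T\ge\tau d^2/\ln d$. For example, if $d=\tau$ and $T=\tau^2$, the regret is linear in $T$ with a simulator and $O(T^{3/4}\sqrt{\ln T})$ with row access.

\medskip
\noindent\textbf{Proof Idea for Theorems~\ref{thm:sim} and~\ref{thm:simlower}.}
With high probability, no cut removes a benchmark parameter. Between cuts, the flow violations may be large, but the tests certify that they cost almost no reward. Each cut costs $O(\tau)$, the time the chain needs to forget it. Since $\xi$ is quadratically smaller than $\alpha$, there are fewer than $2d$ cuts (Appendix~\ref{app:sim}).

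In the lower bound, the state contains several registers. For each register, one of the two actions writes a value from a hidden half of the possible values. This cannot be detected until the adversary penalizes that half. By then the value has been written, and it stays for about $\tau$ periods (Appendix~\ref{app:lower}).

\section{Conclusion}

For Online MDPs with $d$ occupancy features, the minimax regret is of order $\min\{T,\sqrt{\tau T\ln d}\}$. It is attained in polynomial time in the access model of \cite{rwx}, and it does not depend on the size of the MDP, the size of the coefficients, or the conditioning of the constraints. With only a simulator, an additional $O(\tau d)$ suffices, and this is necessary for $d\le\tau$. We have not determined the optimal rate with a simulator when both $d>\tau$ and $T<\tau d^2/\ln d$.

\newpage
\appendix

\section{Regret Analysis of Sketch-RFTL: Proof of Theorem~\ref{thm:main}}\label{app:main}

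The lemmas in this appendix apply to both algorithms. Let $J$ be the number of cuts, so that $J=0$ for \textsc{Sketch-RFTL}. If $T<\tau\ln d$, the regret bounds in Theorems~\ref{thm:main} and~\ref{thm:sim} exceed $2T$ and hold trivially. We therefore assume $T\ge\tau\ln d$, which gives $\xi\le\alpha\le\eta\le1/4$.

We begin with the sampling errors, for which we need a standard uniform deviation bound.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ be i.i.d.\ vectors with $\|X_j\|_2\le C$, and let $\psi(x)=x$ or $\psi(x)=|x|$. For each $\lambda>0$, with probability at least $1-1/(3T^3)$,
\[
\sup_{\|\theta\|_2\le\lambda}\Big|\frac1n\sum_{j=1}^n\psi(\ip{X_j}{\theta})-\E\,\psi(\ip{X_1}{\theta})\Big|\le\lambda C\sqrt{\beta/n}.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_j$ be independent uniform signs. The contraction inequality \cite[Theorem 4.12]{lt} states that $\E\sup_{w}|\sum_j\varepsilon_j\psi(w_j)|\le2\,\E\sup_w|\sum_j\varepsilon_jw_j|$ when $w$ ranges over a bounded set and $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Together with symmetrization, it bounds the expected supremum by $\frac{4\lambda}{n}\E\|\sum_j\varepsilon_jX_j\|_2\le4\lambda C/\sqrt n$. Changing one $X_j$ changes the supremum by at most $2\lambda C/n$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\lambda C\sqrt{2\ln(3T^3)/n}$ with probability at most $1/(3T^3)$.
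\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold.
\begin{enumerate}
\item[(a)] $\big|\|Z\theta\|_1-\|\Phi\theta\|_1\big|\le\eta$ whenever $\|\theta\|_2\le2\Lambda$.
\item[(b)] $|\ip{\hat r_t}{Z\theta}-\ip{r_t}{\Phi\theta}|\le\eta$ for all $\theta\in\Theta$ and all $t$.
\item[(c)] For \textsc{Sketch-RFTL}, $\|D\theta\|_1\le\eta$ for all $\theta\in K_1$.
\item[(d)] For \textsc{Sim-RFTL}, $\|\hat g_{i,t}-g_{i,t}\|_2\le\xi/\Lambda$ for every estimate that is computed.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} as follows. For (a), take $X_j=\Phi_{x_j,:}^\top/q_1(x_j)$ and the absolute value. For (b), multiply these vectors by $r_t(x_j)$ and take the identity. For (c), take $X_k=D_{y_k,:}^\top/q_2(y_k)$ and the absolute value; the empirical average vanishes on $K_1$ and the mean is $\|D\theta\|_1$. (If $C_2=0$, then $D=0$ and there is nothing to prove.) For (d), condition on everything drawn before the estimate, and take the copies of \eqref{eq:est}, the identity, and $\lambda=\Lambda$. There are at most $2+T+\binom T2\le3T^2$ applications, and a union bound finishes the proof.
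\end{proof}

The vectors $\theta_t$ depend on the rewards and on the algorithm's samples and simulations. They do not depend on the real trajectory. In Lemmas~\ref{lem:feasible} and~\ref{lem:reg}--\ref{lem:third} we fix an outcome of the samples and simulations in $\mathcal E$. The real trajectory is then a Markov chain driven by the fixed policies $\pi_1,\dots,\pi_T$, and expectations refer to this chain. We also fix $\pi\in\Pi^\Phi$ and $\theta^*\in\Theta$ with $\mu^\pi=\Phi\theta^*$.

\begin{lemma}\label{lem:feasible}
We have $\theta^*\in K_t$ for all $t\le T+1$, and $\|\mu_t-\Phi\theta_t\|_1\le2\eta$ for all $t\le T$.
\end{lemma}

\begin{proof}
The columns of $\Phi$ sum to one, so $\one^\top\theta=\one^\top\Phi\theta$ for every $\theta$. Since $\Phi\theta^*\in\Delta_M$, we get $\one^\top\theta^*=1$, $Z\theta^*\ge0$ and $D\theta^*=0$. By (a), $\one^\top Z\theta^*\le1+\eta$. Hence $\theta^*\in K_1$. Moreover $\ip{\theta^*}{g_{i,t}}=0$, so (d) gives $|\ip{\theta^*}{\hat g_{i,t}}|\le\xi$ and no cut removes $\theta^*$.

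The entries of $\Phi\theta_t$ sum to one, and (a) gives $\|\Phi\theta_t\|_1\le1+2\eta$. Its negative part therefore has mass $m\le\eta$, and its positive part has mass $1+m$. Deleting the negative part moves the vector by $m$ in $\ell_1$, and normalizing moves it by another $m$.
\end{proof}

The next lemma is the barycentric spanner argument of \cite{awerbuch,chen}.

\begin{lemma}\label{lem:envelope}
Let $\mathcal C\subset\R_+^n$ be nonempty and compact. Suppose its span has dimension at most $k$ and $\|z\|_1\le\kappa$ on $\mathcal C$. Then $\sum_j\max_{z\in\mathcal C}z_j\le\kappa k$.
\end{lemma}

\begin{proof}
We may assume that the dimension is exactly $k\ge1$. Choose $w_1,\dots,w_k\in\mathcal C$ to maximize the absolute value of their determinant in a fixed basis of the span. By Cramer's rule and maximality, every $z\in\mathcal C$ equals $\sum_ic_iw_i$ with $|c_i|\le1$. As $w_i\ge0$, we have $z\le\sum_iw_i$ entrywise. The entries of $\sum_iw_i$ sum to at most $\kappa k$.
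\end{proof}

Let $z_t$ be the exact maximizer of $F_t$ over $ZK_t\triangleq\{Z\theta:\theta\in K_t\}$, for $t\le T+1$.

\begin{lemma}\label{lem:reg}
On $ZK_1$ we have $-2\ln d\le R\le0$. For all $t\le T$, $\|Z\theta_t-z_t\|_1\le\eta$. If there is no cut in period $t$, then $\|z_{t+1}-z_t\|_1\le2\eta$ and, for $t<T$, $\|\mu_{t+1}-\mu_t\|_1\le9\eta$.
\end{lemma}

\begin{proof}
Let $z\in ZK_1$. Then $0\le z\le u$, so $R(z)\le0$. Also $\|z\|_1\le5/4$, so Lemma~\ref{lem:envelope} gives $\sum_ju_j\le5d/4$. With $p=\frac45\|z\|_1\in[0,1]$, the log-sum inequality yields
\[
R(z)\ge\|z\|_1\ln\frac{\|z\|_1}{5d/4}=\frac54(p\ln p-p\ln d)\ge-\frac54\Big(\frac1e+\ln d\Big)\ge-2\ln d.
\]
Coordinates with $u_j=0$ vanish on $ZK_1$ and can be ignored. On the others, the Hessian of $R$ at a positive $z$ with $\|z\|_1\le5/4$ satisfies $\sum_jw_j^2/z_j\ge\|w\|_1^2/\|z\|_1\ge\frac45\|w\|_1^2$. By continuity, $R$ is $\frac45$-strongly convex in $\ell_1$ on $ZK_1$. Hence
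\begin{equation}\label{eq:growth}
F_t(z_t)-F_t(z)\ge\frac{2}{5\eta}\|z-z_t\|_1^2\qquad\text{for all }z\in ZK_t.
\end{equation}
Taking $z=Z\theta_t$ gives $\|Z\theta_t-z_t\|_1^2\le\frac56\eta^2$.

If $K_{t+1}=K_t$, add \eqref{eq:growth} for $t$ at $z_{t+1}$ to \eqref{eq:growth} for $t+1$ at $z_t$. This gives
\[
\frac4{5\eta}\|z_{t+1}-z_t\|_1^2\le\ip{\hat r_t}{z_{t+1}-z_t}\le\|z_{t+1}-z_t\|_1,
\]
so $\|z_{t+1}-z_t\|_1\le2\eta$. Finally, Lemma~\ref{lem:feasible} and (a) give
\[
\|\mu_{t+1}-\mu_t\|_1\le4\eta+\|\Phi(\theta_{t+1}-\theta_t)\|_1\le5\eta+\|Z\theta_{t+1}-Z\theta_t\|_1\le9\eta.\qedhere
\]
\end{proof}

We can now bound the second sum in \eqref{eq:decomp}.

\begin{lemma}\label{lem:second}
$\sum_{t=1}^T\ip{\mu^\pi-\mu_t}{r_t}\le2\eta^{-1}\ln d+7\eta T+3J$.
\end{lemma}

\begin{proof}
Since $K_{t+1}\subseteq K_t$,
\[
F_{t+1}(z_{t+1})=F_t(z_{t+1})+\ip{\hat r_t}{z_{t+1}}\le F_t(z_t)+\ip{\hat r_t}{z_{t+1}}.
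\]
Sum over $t$ and use $F_{T+1}(Z\theta^*)\le F_{T+1}(z_{T+1})$ to get
\[
\sum_{t=1}^T\ip{\hat r_t}{Z\theta^*-z_{t+1}}\le\frac{R(Z\theta^*)-R(z_1)}{\eta}\le\frac{2\ln d}{\eta}.
\]
The quantity $\ip{\hat r_t}{z_{t+1}-z_t}$ is at most $2\eta$ in a period without a cut, and at most $5/2$ in any period. By (b), $\ip{\mu^\pi}{r_t}\le\ip{\hat r_t}{Z\theta^*}+\eta$. By Lemma~\ref{lem:feasible}, (b) and Lemma~\ref{lem:reg}, $\ip{\mu_t}{r_t}\ge\ip{\hat r_t}{z_t}-4\eta$. Adding these bounds proves the claim.
\end{proof}

It remains to bound the third sum.

\begin{lemma}\label{lem:third}
$\sum_{t=1}^T\big(\ip{\mu_t}{r_t}-\E\,r_t(s_t,a_t)\big)\le28\tau\eta T+4\tau(J+1)+2J$.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the law of $s_t$ and put $e_t\triangleq\mu_t^\top B-\nu_t$. Under $\mu_t$, the conditional law of the action given the state is $\pi_t$. Hence the $t$-th summand equals $e_tv_{t,t}$, and $\mu_t^\top BP^{\pi_t}=\mu_t^\top P$. Using $\nu_{i+1}=\nu_iP^{\pi_i}$, we obtain
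\[
e_{i+1}=e_iP^{\pi_i}+f_i+(D\theta_i)^\top,\qquad
f_i\triangleq(\mu_{i+1}-\mu_i)^\top B+(\mu_i-\Phi\theta_i)^\top(B-P).
\]
The entries of each of $e_i$, $f_i$ and $D\theta_i$ sum to zero, because $B\one=P\one=\one$.

Let $t$ be a period without a cut. Let $b\le t$ be the period after the most recent cut, or $b=1$ if there is none. Unrolling the recursion gives
\[
e_tv_{t,t}=e_bv_{b,t}+\sum_{i=b}^{t-1}f_iv_{i+1,t}+\sum_{i=b}^{t-1}\ip{\theta_i}{g_{i,t}}.
\]
For any row vector $f$ with zero sum, Assumption~\ref{ass:mix} gives $|fv_{i,t}|\le\gamma^{t-i}\|f\|_1$. The first term is therefore at most $2\gamma^{t-b}$. There is no cut in periods $b,\dots,t-1$, so Lemmas~\ref{lem:feasible} and~\ref{lem:reg} give $\|f_i\|_1\le9\eta+4\eta$. The second term is thus at most $26\tau\eta$.

The last term is at most $2\tau\eta$ for both algorithms. For \textsc{Sketch-RFTL}, (c) gives
\[
\ip{\theta_i}{g_{i,t}}=(D\theta_i)^\top v_{i+1,t}\le\gamma^{t-i-1}\eta.
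\]
For \textsc{Sim-RFTL}, all tests in period $t$ were passed, so (d) gives $\ip{\theta_i}{g_{i,t}}\le\alpha+\xi\le\eta/T$.

Hence $e_tv_{t,t}\le2\gamma^{t-b}+28\tau\eta$. There are at most $J+1$ values of $b$, and for each of them the terms $2\gamma^{t-b}$ sum to at most $4\tau$. Each period with a cut contributes at most $2$.
\end{proof}

\begin{lemma}\label{lem:total}
If $J\le J_0$ on $\mathcal E$, then $\PhiReg(T)\le17\sqrt{\tau T\ln d}+10\tau+9\tau J_0$.
\end{lemma}

\begin{proof}
The law of $s_t^\pi$ is within $2\gamma^{t-1}$ of the stationary law in $\ell_1$, so the first sum in \eqref{eq:decomp} is at most $4\tau$. By Lemmas~\ref{lem:second} and~\ref{lem:third} and $\tau\ge1$, on $\mathcal E$ the whole of \eqref{eq:decomp} is at most
\[
\frac{2\ln d}{\eta}+35\tau\eta T+8\tau+9\tau J_0\le17\sqrt{\tau T\ln d}+8\tau+9\tau J_0.
\]
Outside $\mathcal E$ the conditional regret is at most $2T$, which adds at most $2\le2\tau$ to the expectation.
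\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:total} with $J_0=0$. Since $T\ge\tau\ln d$, we have $\sqrt{\tau T\ln d}\ge\tau\ln2$, and so $10\tau\le15\sqrt{\tau T\ln d}$.

The algorithm solves $N_1$ linear programs to find $u$. In each period it maximizes an explicit concave function to accuracy $\eta/3$. All these problems have $d$ variables and $O(d+N_1+N_2)$ linear constraints, so the ellipsoid method \cite{gls} solves them in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
Let $k=\operatorname{rank}(P)$. Run Algorithm~\ref{alg:main} without sampling, with $\Phi=Z=I$, $K_1=\Delta_M$ and $\hat r_t=r_t$, and with $k|A|$ in place of $d$ in the definition of $\eta$. Statements (a)--(c) hold with zero error. Apart from the choice of $\eta$, the regret analysis then uses $d$ only in the bound on $\sum_ju_j$. For $\mu\in\Delta_M$ we have $\mu(s,a)\le(P^\top\mu)(s)$. The distributions $P^\top\mu$ span a space of dimension at most $k$, so Lemma~\ref{lem:envelope} gives $\sum_{s,a}u_{(s,a)}\le k|A|$. The analysis therefore applies with $k|A|$ in place of $d$.
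\end{proof}

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

In view of Lemma~\ref{lem:total}, we only need to count the cuts.

\begin{lemma}\label{lem:cuts}
On $\mathcal E$, \textsc{Sim-RFTL} makes at most $2d-1$ cuts.
\end{lemma}

\begin{proof}
Suppose there are at least $2d$ cuts. Let $w_k$ and $g_k$ be the vectors $\theta_i$ and $\hat g_{i,t}$ chosen at the $k$-th cut. The vector $w_k$ was computed after all earlier cuts, so
\[
\ip{w_k}{g_k}>\alpha,\qquad|\ip{w_k}{g_j}|\le\xi\ \text{ for }j<k,\qquad\|w_k\|_2\le\Lambda.
\]
The entries of $g_{i,t}$ lie in $[-2,2]$, because the columns of $\Phi$ are distributions. With (d) this gives $\|g_k\|_2\le3\sqrt d$.

Let $G_k\triangleq(\xi/\Lambda)^2I+\sum_{j\le k}g_jg_j^\top$. For $k\le2d$ we have $w_k^\top G_{k-1}w_k\le2d\xi^2$. By the Cauchy--Schwarz inequality,
\[
\frac{\det G_k}{\det G_{k-1}}=1+g_k^\top G_{k-1}^{-1}g_k>\frac{\ip{w_k}{g_k}^2}{w_k^\top G_{k-1}w_k}>\frac{\alpha^2}{2d\xi^2}.
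\]
Multiply these inequalities, and bound $\det G_{2d}$ by $(\operatorname{tr}G_{2d}/d)^d$. We get
\[
\Big(\frac{\alpha^2}{2d\xi^2}\Big)^{2d}<\frac{\det G_{2d}}{\det G_0}\le\Big(1+\frac{18d\Lambda^2}{\xi^2}\Big)^d\le\Big(\frac{19d^2W^2}{\xi^2}\Big)^d.
\]
Hence $\alpha^4<76d^4W^2\xi^2=\frac{76}{81}\alpha^4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Apply Lemma~\ref{lem:total} with $J_0=2d-1$, and note that $10\tau+9\tau(2d-1)\le19\tau d$. The algorithm computes at most $T^2/2$ estimates, each with at most $2TN_3$ simulator calls. Its optimization problems have $O(d+N_1+T)$ linear constraints and are solved as before.
\end{proof}

\section{Lower Bounds: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:simlower}}\label{app:lower}

Both constructions use
\[
L\triangleq\lfloor\min\{\tau,T/2\}\rfloor,\qquad M\triangleq\lfloor T/L\rfloor-1\ge1.
\]
These satisfy $\gamma^L\ge1/e$, $L\ge\min\{\tau/2,T/4\}$ and $LM\ge T/3$. For $k=0,\dots,M$, \emph{block} $k$ consists of the periods $kL+1,\dots,(k+1)L$. Rewards that we do not specify are zero.

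In both MDPs, each transition is a \emph{reset} with probability $1-\gamma$, independently of everything else. A reset draws the next state from $\nu_1$. Every $P^\pi$ is then $(1-\gamma)\one\nu_1$ plus $\gamma$ times a stochastic matrix, so Assumption~\ref{ass:mix} holds. If a construction has fewer than $d$ features, we repeat some of them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\min\{M,\lfloor\log_2d\rfloor\}$ and $A=\{-1,1\}^m$. A state is a queue of $L$ entries, each an action or a blank. The initial state is all blank. A transition that is not a reset drops the oldest entry and appends the current action. For $t>L$, the oldest entry of $s_t$ is therefore $a_{t-L}$ if none of the last $L$ transitions was a reset, and is blank otherwise. The features are the occupancy measures of the $2^m$ constant policies, so these policies belong to $\Pi^\Phi$.

Partition $\{1,\dots,M\}$ into groups $I_1,\dots,I_m$, each of size at least $\lfloor M/m\rfloor\ge M/(2m)$. Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_M$. In block $k\in I_j$, the reward is $\varepsilon_ka(j)$ if the oldest entry is the action $a$, and zero if it is blank.

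For $t$ in block $k$, the action $a_{t-L}$ is chosen before any reward of that block is available. Thus $\varepsilon_k$ is independent of this action and of the resets, and the algorithm's expected total reward, averaged over the signs, is zero. The constant policy $a$ earns $\gamma^LL\sum_ja(j)\sum_{k\in I_j}\varepsilon_k$. Khintchine's inequality states that $\E|\sum_{k\le n}\varepsilon_k|\ge\sqrt{n/2}$. Maximizing over $a$, we find that the regret averaged over the signs is at least
\[
\frac Le\sum_{j=1}^m\E\Big|\sum_{k\in I_j}\varepsilon_k\Big|\ge\frac{L\sqrt{mM}}{2e}.
\]
If $m=M$, then $L\sqrt{mM}\ge T/3$. Otherwise $m\ge\frac12\ln d$, and
\[
L\sqrt{mM}\ge\sqrt{\min\{\tau,T\}\,T\ln d/24}\ge\tfrac16\min\{T,\sqrt{\tau T\ln d}\}.
\]
Since $12e<33$, some choice of signs gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simlower}]
Let $n=\min\{\lfloor d/2\rfloor,L,M\}$ and $\ell=Q+T$, and let $Y$ be a set of size $4n\ell^2$. A state is $(h,y_1,\dots,y_n)\in[n]\times Y^n$, and we call $y_j$ \emph{register} $j$. Let $A=\{0,1\}$ and let $\nu_1$ be uniform. For each $j$, independently draw a uniform bit $c_j$ and a uniform subset $Y_j\subset Y$ of size $|Y|/2$. These are hidden from the algorithm.

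A transition under action $a$ that is not a reset works as follows. With probability $n/(2L)$, a \emph{write} replaces register $h$ by a fresh value. This value is uniform on $Y$ if $a=c_h$, and uniform on $Y_h$ otherwise. The other registers are unchanged. Then $h$ is redrawn uniformly. In block $j\in[n]$, the reward is $-1$ if $y_j\in Y_j$ and $+1$ otherwise.

The features $\phi_{j,a}$ are the uniform distributions on $\{j\}\times Y^n\times\{a\}$, and $q_1$ is the average of the columns. They do not depend on the hidden data, and $C_1\le d$. (The entries of $D$ are at most $d/|S|$ in absolute value. So with row access and uniform $q_2$ we would have $C_2\le d^{3/2}$, and Theorem~\ref{thm:main} would give an efficient algorithm.) The policy that plays $c_h$ preserves $\nu_1$. Its occupancy measure is $\frac1n\sum_j\phi_{j,c_j}$, so it lies in $\Pi^\Phi$, and its expected reward is zero in every period. It remains to bound the algorithm's reward. All probabilities below include the hidden data.

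\emph{Step 1.} Write $h_i$ for the first coordinate of $s_i$. We claim that
\begin{equation}\label{eq:hidden}
\Pr(h_i=j,\ a_i\ne c_j)\ge\frac1{4n}\qquad\text{for all }j\in[n]\text{ and }i\le jL.
\end{equation}
For each action $a$, generate in advance a list of $\ell$ values. Use them in order whenever a real or simulated transition writes to register $j$ under action $a$. The list for $c_j$ is i.i.d.\ uniform on $Y$, and the other list is i.i.d.\ uniform on $Y_j$. The rewards before block $j$ do not involve $(c_j,Y_j)$. Hence $(h_i,a_i)$ is a function of the two lists and of randomness that is independent of the lists and of $(c_j,Y_j)$.

Averaged over $Y_j$, the law of the second list is invariant under permutations of $Y$. Given that its entries are distinct, it is therefore uniform over all lists with distinct entries. The same is true of an i.i.d.\ uniform list on $Y$. In both cases a repeated entry has probability at most $\binom\ell2\cdot2/|Y|\le1/(4n)$. So replacing the second list by a uniform one changes the probability in \eqref{eq:hidden} by at most $1/(4n)$. After the replacement, $c_j$ is independent of $(h_i,a_i)$, and that probability is $1/(2n)$. This proves \eqref{eq:hidden}.

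\emph{Step 2.} Fix $t$ in block $j\in[n]$. For $i<t$, let $\mathcal B_i$ be the event that $a_i\ne c_j$, the transition out of period $i$ writes to register $j$, and no later transition before period $t$ is a reset or a write to register $j$. These events are disjoint, and on each of them the reward in period $t$ is $-1$.

If no $\mathcal B_i$ occurs, the content of register $j$ was last drawn uniformly from $Y$. The times of resets and writes are independent of the values drawn, so this case contributes zero to the expected reward. Hence $\E\,r_t(s_t,a_t)=-\sum_{i<t}\Pr(\mathcal B_i)$.

For each of the $L$ periods $i$ in block $j-1$ we have $t-i\le2L$, and \eqref{eq:hidden} gives
\[
\Pr(\mathcal B_i)=\Pr(h_i=j,\ a_i\ne c_j)\,\frac{\gamma n}{2L}\Big[\gamma\Big(1-\frac1{2L}\Big)\Big]^{t-1-i}
\ge\frac{\gamma^{2L}}{8L}\Big(1-\frac1{2L}\Big)^{2L}\ge\frac1{32e^2L}.
\]
Thus each of the $nL$ periods in blocks $1,\dots,n$ has expected reward at most $-1/(32e^2)$.

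If $T\ge2\tau$, then $L\ge\tau/2$ and $nL\ge\min\{\tau d/6,\tau^2/4,T/3\}$. Otherwise $nL\ge L\ge T/4$. In both cases, the regret averaged over the hidden data is at least $\min\{T,\tau d,\tau^2\}/(192e^2)$. Since $192e^2<1500$, some choice of the hidden data gives the stated bound.
\end{proof}

\end{document}
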